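# The Limits of the Hammersley–Clifford Theorem in Valuation-Based Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which factorizations of a positive valuation follow from the Markov property of an undirected graph under Shenoy's axioms for valuation-based systems (VBS). A factorization over given domains is guaranteed in every VBS if and only if an explicit linear system has an integer solution. The condition can be tested in polynomial time. The main step is a lower bound, which turns every failure of the condition into a VBS of strictly positive probability distributions that lacks the required factors. It follows that the axioms imply the Hammersley–Clifford theorem only for chordal graphs, and that the smallest factor size they guarantee is exactly the treewidth plus one. For connected graphs, this size bound holds even in a VBS with arbitrary real powers.

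## 1 INTRODUCTION

The relation between independence and factorization is well understood for strictly positive probability distributions on finite frames. Such a distribution is Markov with respect to a graph iff it factors over the cliques [Hammersley and Clifford 1971, Besag 1974]. More generally, any two factorizations have a common refinement. Sergeant-Perthuis [2019] presents this fact as the general form of the graphoid intersection property.

Shenoy [1992] defines conditional independence in a valuation-based system (VBS) as factorization into two valuations. He introduces positive valuations and a removal operator, and obtains the graphoid properties, including intersection. Shenoy [1993] shows that a factorization into many valuations yields the independence statements given by graph separation. The question here is how much of the converse the axioms provide.

Which factorizations must a positive Markov valuation have? We give an exact answer for every graph and every family of domains (Theorem 3.1). Either one fixed combination of integer powers of marginals is a factorization in every VBS, or there is a VBS in which some positive Markov valuation has no factorization over these domains at all.

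How large is the gap between the axioms and probability theory? For every graph, we construct a VBS of positive distributions on binary variables in which a Markov valuation needs a factor with more variables than the treewidth. On a cubic expander this is a constant fraction of all variables. In the full probability calculus, the same distribution is a product of pairwise factors.

The classical failures of clique factorization use zero probabilities. Moussouris [1974] gives one on the four-cycle, and Geiger, Meek and Sturmfels [2006] treat all nondecomposable graphs. These examples do not apply to positive valuations. Brown and Poulin [2012] give positive quantum Markov networks without commuting clique factors, but combination in a VBS is always commutative. In our examples every valuation is positive, and the obstruction comes from symmetry.

Several ingredients are borrowed. Products of integer powers of marginals appear in region-based approximations [Yedidia, Freeman and Weiss 2005], from which we take the term *counting numbers*, and in the theory of imsets [Studený 2005]. The sufficiency half of Theorem 3.1 is a short calculation of this kind. Our dual certificates are a linear version of the havens of Seymour and Thomas [1993]. The idea of a global congruence that small sets of variables cannot detect is familiar from Cai, Fürer and Immerman [1992]. Our main contribution is the necessity half, which excludes arbitrary factors.

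Section 2 reviews the framework. Section 3 states the characterization and proves sufficiency. Section 4 proves the lower bound, and section 5 derives its consequences. Section 6 concludes.

## 2 VALUATION-BASED SYSTEMS

By a VBS we mean a structure satisfying all the axioms in section 2 of [Shenoy 1992]. We recall the parts that we use.

**Variables and Valuations** There is a finite nonempty set $\mathcal X$ of variables. Each valuation has a domain $s\subseteq\mathcal X$. We write $\oplus$ for combination, $\downarrow$ for marginalization, and $\ominus$ for removal.

**Combination and Marginalization** Combination is associative and commutative, and marginalization can be done in stages. If $\rho$ and $\sigma$ are valuations for $r$ and $s$, then $\rho\oplus\sigma$ is a valuation for $r\cup s$, and
$$(\rho\oplus\sigma)^{\downarrow r}=\rho\oplus\sigma^{\downarrow (r\cap s)}.\tag{1}$$
The normal valuations for $s$, with the zero valuation if there is one, form a monoid with identity $\iota_s$. Also, $\iota_r\oplus\iota_s=\iota_{r\cup s}$ [Shenoy 1992, Lemmas 2.1 and 2.2].

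**Positive Valuations** We shorten "positive proper normal" to *positive*. Marginals of positive valuations are positive. If $\rho$ is a positive valuation for $s$, then Shenoy's Axiom CR and Lemma 2.3(v) give $\rho\oplus(\iota_s\ominus\rho)=\rho\ominus\rho=\iota_s$. Thus $\rho$ is invertible, and its power $\rho^k$ under combination is defined for every integer $k$.

**Two Sources of Examples** Fix a finite frame for each variable. Take any family of strictly positive distributions that contains the uniform ones and is closed under normalized product, normalized quotient, and summing out a variable. This family is a VBS if we declare all its members positive. Indeed, there are no zero valuations, the uniform distributions are the unique identities, and the remaining axioms are identities of the probability calculus.

The same holds, on arbitrary frames, for families of real functions with finitely many values and minimum $0$. Combination and removal are now sum and difference, followed by subtraction of the minimum. Marginalization is minimization, and the identities are the zero functions. This is a real-valued form of Spohn's calculus.

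## 3 MARKOV VALUATIONS AND FACTORIZATION

Throughout, $\Gamma$ is a simple undirected graph on $\mathcal X$. A *connected set* is a nonempty set that induces a connected subgraph. For $t\subseteq\mathcal X$, let $C(t)$ be the family of vertex sets of the components of $\Gamma-t$. A *cover* is a family $\mathcal H$ of sets with union $\mathcal X$. A *face* of $\mathcal H$ is a subset, possibly empty, of one of its members.

**Definition 3.1** (*Factorization and Markov Valuations*) Suppose $\tau$ is a positive valuation for $\mathcal X$. It *factors over* $\mathcal H$ iff $\tau=\bigoplus_{h\in\mathcal H}\rho_h$, where each $\rho_h$ is a valuation for $h$ in the same VBS. It is *Markov* iff it factors over $\{r\cup t,s\cup t\}$ whenever $\mathcal X$ is the disjoint union of $r,s,t$ and no edge joins $r$ to $s$.

The last factorization is Shenoy's definition of $r\perp s\mid t$.

**Definition 3.2** (*Counting Numbers*) Integers $a_t$, indexed by the faces, are *counting numbers of total $k$* iff $\sum_t a_t=k$ and
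$$\sum_{t:\ d\in C(t)}a_t=0\quad\text{for every connected set }d.$$

**Definition 3.3** (*Linear Havens*) A function $w$ from the connected sets to an abelian group is a *linear haven of total $g$* iff
$$\sum_{d\in C(t)}w(d)=g\quad\text{for every face }t.\tag{2}$$

**Theorem 3.1** (*Characterization*) Suppose $\mathcal H$ is a cover and $k\ge1$ is an integer. The following statements are equivalent.

(i). In every VBS on $\mathcal X$, and for every positive Markov valuation $\tau$, the valuation $\tau^k$ factors over $\mathcal H$.

(ii). There are counting numbers of total $k$.

(iii). For every prime power $m$, the total $g$ of every linear haven with values in $\mathbb Z/m$ satisfies $kg=0$.

Moreover, any counting numbers of total $k$ give, for every such $\tau$,
$$\tau^k=\iota_{\mathcal X}\oplus\bigoplus_t(\tau^{\downarrow t})^{a_t}.\tag{3}$$

The case of main interest is $k=1$. We prove that (i) implies (iii) in section 4, and the rest now.

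*Proof that (ii) and (iii) are equivalent.* Let $G$ be the abelian group with a generator $*$, a generator $[d]$ for each connected set, and a relation $*=\sum_{d\in C(t)}[d]$ for each face $t$. Statement (ii) says that $k*=0$ in $G$. Linear havens of total $g$ are the homomorphisms from $G$ that send $*$ to $g$. An element of a finitely generated abelian group is zero iff every homomorphism to a cyclic group of prime power order annihilates it. ∎

*Proof that (ii) implies (3) and (i).* Suppose $\tau=\alpha\oplus\beta$, with domains $r\cup t$ and $s\cup t$ as in Definition 3.1. By (1),
$$\tau^{\downarrow(r\cup t)}=\alpha\oplus\beta^{\downarrow t},\qquad \tau^{\downarrow(s\cup t)}=\alpha^{\downarrow t}\oplus\beta,\qquad \tau^{\downarrow t}=\alpha^{\downarrow t}\oplus\beta^{\downarrow t}.$$
Hence $\tau\oplus\tau^{\downarrow t}=\tau^{\downarrow(r\cup t)}\oplus\tau^{\downarrow(s\cup t)}$.

Write the group of invertible normal valuations for $\mathcal X$ additively. It contains $p(t)=\tau^{\downarrow t}\oplus\iota_{\mathcal X}$ for every $t$. Put $\gamma(u)=p(\mathcal X)-p(\mathcal X-u)$. We have just shown that $\gamma(r\cup s)=\gamma(r)+\gamma(s)$ for disjoint sets with no edge between them. Therefore
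$$p(\mathcal X)-p(t)=\sum_{d\in C(t)}\gamma(d).$$
Multiply by $a_t$ and sum over the faces. The right side vanishes, which proves (3).

Now assign each face to a member $h$ of $\mathcal H$ containing it. Let $\rho_h$ be the combination of $\iota_h$ with the terms of (3) assigned to $h$. Then $\tau^k=\bigoplus_h\rho_h$. ∎

We will use the following property of linear havens several times.

**Lemma 3.1** (*Refinement*) Suppose $w$ is a linear haven, $t\subseteq t'$ are faces, and $d\in C(t)$. Then
$$w(d)=\sum\{w(d')\mid d'\in C(t'),\ d'\subseteq d\}.$$

*Proof.* The set $t''=t\cup(t'\cap d)$ is a face. We obtain $C(t'')$ from $C(t)$ by replacing $d$ with the members of $C(t')$ inside $d$. Compare (2) for $t$ and $t''$. ∎

## 4 THE LOWER BOUND

The next theorem completes the proof of Theorem 3.1. Its VBS does not depend on the cover.

**Theorem 4.1** (*Lower Bound*) Suppose $\Gamma$ is a graph and $m$ is a prime power. There is a VBS of strictly positive distributions, with $m$ states per variable, that contains a Markov valuation $\tau$ with the following property. If $k\geq1$ and $\tau^k$ factors over a cover $\mathcal H$, then every linear haven for $\mathcal H$ with values in $\mathbb Z/m$ has a total $g$ with $kg=0$.

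We take $\tau$ to be a generic pairwise model. The VBS keeps only distributions that respect two symmetries: shifting the states of a variable, and moving a factor from one potential to a neighboring one.

**Potentials** Let $E$ consist of the edges of $\Gamma$, viewed as two-element sets, and all singletons $\{X\}$. Write $\mathbf 1_e$ for the unit vectors of $\mathbb Z^E$ and $\mathbf 1$ for their sum. Give each variable the frame $\mathbb Z/m$.

Choose positive real numbers $\theta_e(y)$, for $e\in E$ and $y\in(\mathbb Z/m)^e$, that are algebraically independent over $\mathbb Q$. The subfield $F$ of $\mathbb R$ that they generate is a field of rational functions. Its nonzero elements factor uniquely, up to rational constants, into integer powers of irreducible polynomials.

**Shifts** For a configuration $y$ of any set of variables, let $y^{+X}$ be $y$ with its $X$-coordinate increased by $1$. If there is no such coordinate, let $y^{+X}=y$. The *shift* $S_X$ is the automorphism of $F$ given by $S_X\theta_e(y)=\theta_e(y^{+X})$.

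**Gradings** An assignment of integer weights to the $\theta_e(y)$ defines a grading. A rational function is homogeneous of degree $j$ if it is a quotient of homogeneous polynomials whose degrees differ by $j$. Divisors of a homogeneous polynomial are homogeneous. Hence so are the irreducible factors of a homogeneous rational function.

Let $\deg_e$ give weight $1$ to all $\theta_e(y)$, and weight $0$ to the other generators. For $X\in e$ and $a\in\mathbb Z/m$, let $\deg_{e,X,a}$ give weight $1$ only to those $\theta_e(y)$ with $y_X=a$. Call a nonzero $f\in F$ *balanced* if it is homogeneous for each $\deg_e$, and homogeneous of degree $0$ for each grading
$$\deg_{e,X,a}-\deg_{e',X,a}\qquad(X\in e\cap e',\ a\in\mathbb Z/m).\tag{4}$$
Write $\deg f=(\deg_e f)_{e\in E}$ whenever $f$ is homogeneous for all $\deg_e$.

**The System** A valuation for $s$ is a strictly positive distribution $\sigma$ on $(\mathbb Z/m)^s$ such that

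(a) each entry $\sigma(x)$ is a balanced element of $F$ with $\deg\sigma(x)=0$, and

(b) $S_X\sigma(x)=\sigma(x^{+X})$ for all $x$ and all $X\in\mathcal X$.

The balanced elements of degree $0$, together with $0$, form a field. Condition (b) is preserved by products, quotients, and sums over a frame, and so also by normalization. The uniform distributions satisfy both conditions. By section 2, we have a VBS.

Define
$$\tau(x)=\frac1Z\prod_{e\in E}\theta_e(x_e),\qquad Z=\sum_x\prod_{e\in E}\theta_e(x_e).$$
Each monomial here is balanced of degree $\mathbf 1$, because its degree for $\deg_{e,X,a}$ is $1$ if $x_X=a$ and $0$ otherwise, whichever $e\ni X$ we take. The sum $Z$ is balanced of degree $\mathbf 1$ and is fixed by all shifts. Thus $\tau$ satisfies (a) and (b).

For $r,s,t$ as in Definition 3.1, ordinary conditional independence gives
$$\tau=(\tau^{\downarrow(r\cup t)}\ominus\tau^{\downarrow t})\oplus\tau^{\downarrow(s\cup t)}.\tag{5}$$
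Both factors belong to the system, so $\tau$ is Markov in it.

**Degrees of Irreducible Factors** For $\xi\in\mathbb Z^E$, put
$$\partial\xi=\{X\mid \xi_e\not\equiv\xi_{e'}\pmod m\text{ for some }e,e'\in E\text{ containing }X\}.$$
For each $t$, the set $L_t=\{\xi\mid\partial\xi\subseteq t\}$ is a subgroup containing $m\mathbb Z^E$. For balanced $f$, let $n_\xi(f)$ be the sum of the exponents in $f$ of all irreducible factors of degree $\xi$. Then
$$n_\xi(ff')=n_\xi(f)+n_\xi(f'),\qquad \sum_\xi n_\xi(f)\,\xi=\deg f.\tag{6}$$

**Lemma 4.1** Suppose $f$ is balanced, and $S_Xf=f$ for all $X\notin t$. Then $n_\xi(f)\,\xi\in L_t$ for every $\xi$.

*Proof.* Let $f_\xi$ be the product of the irreducible factors of $f$ of degree $\xi$, taken with their exponents. Fix $X\notin t$ and $e,e'\ni X$. The shift $S_X$ preserves irreducibility and the degree vector. By unique factorization, $S_Xf_\xi$ is a rational multiple of $f_\xi$.

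The function $f_\xi$ is homogeneous for the grading (4), of some degree $j_a$. The shift carries the grading with index $a$ to the one with index $a+1$. Hence all the $j_a$ are equal. These $m$ gradings add up to $\deg_e-\deg_{e'}$, so
$$n_\xi(f)(\xi_e-\xi_{e'})=\sum_a j_a=mj_0.$$
Thus $X\notin\partial(n_\xi(f)\,\xi)$. ∎

**Lemma 4.2** Suppose $w$ is a linear haven of total $g$ with values in $\mathbb Z/m$. Let $L$ be the union of the groups $L_t$ over all faces $t$. There is a function $\ell:L\to\mathbb Z/m$ with the following properties.

(i). $\ell$ is additive on $L_t$ for each face $t$, and $\ell(\mathbf 1)=g$.

(ii). If $\xi\in\mathbb Z^E$ and its integer multiples $n_1\xi,\dots,n_j\xi$ lie in $L$, then so does their sum, and $\ell(\sum_i n_i\xi)=\sum_i\ell(n_i\xi)$.

(iii). If $k\mathbf 1_e\in L$, then $\ell(k\mathbf 1_e)=0$.

*Proof.* Suppose $t$ is a face, $\xi\in L_t$, and $d\in C(t)$. For adjacent $X,Y\in d$, we have $\xi_{\{X\}}\equiv\xi_{\{X,Y\}}\equiv\xi_{\{Y\}}$. So $\xi_{\{X\}}$ has the same residue $\xi(d)$ for all $X\in d$. Put
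$$\ell(\xi)=\sum_{d\in C(t)}\xi(d)\,w(d).$$
By Lemma 3.1, replacing $t$ by $\partial\xi$ leaves the sum unchanged. Thus $\ell$ is well defined, and (i) follows.

Since $m$ is a prime power, one of the integers in (ii), say $n_1$, divides all the others modulo $m$. All the $n_i\xi$ then lie in any $L_t$ that contains $n_1\xi$. So (ii) follows from (i).

Statement (iii) is clear if $m$ divides $k$. Otherwise $e$ is a face. For a singleton this holds because $\mathcal H$ is a cover, and for an edge because $\partial(k\mathbf 1_e)=e$. Computing $\ell(k\mathbf 1_e)$ with $t=e$ gives $0$. ∎

*Proof of Theorem 4.1.* Suppose $\tau^k=\bigoplus_h\rho_h$. At the configuration $0$, this reads
$$\prod_{e\in E}\theta_e(0)^k=f_*\prod_{h\in\mathcal H}f_h,\tag{7}$$
where
$$f_h=\rho_h(0),\qquad f_*=\frac{\sum_x\prod_e\theta_e(x_e)^k}{\sum_x\prod_h\rho_h(x_h)}.$$
Each $f_h$ is balanced of degree $0$ and is fixed by $S_X$ for $X\notin h$. The function $f_*$ is balanced of degree $k\mathbf 1$ and is fixed by all shifts. By Lemma 4.1,
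$$n_\xi(f_h)\,\xi\in L_h,\qquad n_\xi(f_*)\,\xi\in L_\emptyset.$$

Take a linear haven of total $g$ with values in $\mathbb Z/m$, and let $\mu$ be the left side of (7). By (6) and Lemma 4.2(ii), for every $\xi$ we have $n_\xi(\mu)\,\xi\in L$ and
$$\ell(n_\xi(\mu)\,\xi)=\ell(n_\xi(f_*)\,\xi)+\sum_h\ell(n_\xi(f_h)\,\xi).$$
Sum over $\xi$. The left side becomes $\sum_e\ell(k\mathbf 1_e)$, which is $0$ by Lemma 4.2(iii). By (6) and Lemma 4.2(i), the right side becomes $\ell(k\mathbf 1)+\sum_h\ell(0)=kg$. ∎

**Real Powers** The system above need not contain roots of its valuations. One might hope that adding an operator for real powers would restore clique factorization. The next theorem shows that, for connected graphs, it only removes the integrality requirement on the counting numbers.

**Theorem 4.2** (*Real Powers*) Suppose $\Gamma$ is connected. There is a VBS of real-valued Spohn functions, with infinite frames allowed, that is closed under all real powers and contains a positive Markov valuation $\tau$ with the following property. For every cover $\mathcal H$, the valuation $\tau$ factors over $\mathcal H$ iff there are counting numbers of some positive total.

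*Proof.* Let $T=\{y\in(\mathbb R/\mathbb Z)^E\mid\sum_e y_e=0\}$. Let $T_X$ be the subgroup of those $y$ with $y_e=0$ whenever $X\notin e$. Take $T_X$ as the frame of $X$. Since $\Gamma$ is connected, the sum map $\prod_XT_X\to T$ is onto, so functions on $T$ can be viewed as functions of configurations. Such a function depends only on the variables in $s$ iff it is invariant under $T_X$ for all $X\notin s$. We then say that it has *scope* $s$.

Write $\langle y_e\rangle$ for the representative of $y_e$ in $[0,1)$. A *step function* on $T$ has finitely many values, and each of its level sets is a finite Boolean combination of affine inequalities in the $\langle y_e\rangle$. The valuations for $s$ are the step functions with scope $s$ and minimum $0$. Step functions are closed under real linear combinations. They are closed under minimization over $T_X$ by Fourier–Motzkin elimination. We thus have a VBS in which real powers are normalized scalar multiples.

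Put $\tau(y)=\sum_e\langle y_e\rangle$. Its values on $T$ are integers and $\tau(0)=0$, so it is a valuation. The summand $\langle y_e\rangle$ is bounded and has scope $e$. Taking infima therefore gives (5), and $\tau$ is Markov. If there are counting numbers of total $k\ge1$, we obtain a factorization of $\tau$ by raising (3) to the power $1/k$.

Conversely, suppose $\tau$ factors over $\mathcal H$. After absorbing a constant, $\tau=\sum_h f_h$, where $f_h$ is a step function with scope $h$. We first show that each edge $e=\{X,Y\}$ is a face. Put $u=\frac12(\mathbf 1_e-\mathbf 1_{\{X\}})\in T_X$ and $v=\frac12(\mathbf 1_e-\mathbf 1_{\{Y\}})\in T_Y$. Then
$$\tau(u+v)-\tau(u)-\tau(v)+\tau(0)=-1.$$
The same expression for $f_h$ vanishes unless $e\subseteq h$. So $e$ is a face.

Suppose there are no counting numbers of positive total. Then $*$ has infinite order in the group $G$ of section 3, so there is a rational linear haven $w$ of total $1$. Fix a variable $X_0$ and a number $\lambda\in[0,1)$. For a face $t$ and a bounded Borel function $f$ with scope $t$, put
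$$\Phi_t(f)=\sum_{d\in C(t)}w(d)\,f(\lambda\mathbf 1_{\{X_0\}}-\lambda\mathbf 1_{\{X_d\}}),\qquad X_d\in d.$$
The choice of $X_d$ does not matter, because $\lambda\mathbf 1_{\{X\}}-\lambda\mathbf 1_{\{Y\}}\in T_X+T_Y$ for adjacent $X,Y$. By Lemma 3.1, $\Phi_{t'}(f)=\Phi_t(f)$ for every face $t'\supseteq t$.

We join these functionals by the usual interaction decomposition. Let $A_X$ average a function over the compact group $T_X$. The $A_X$ are commuting linear projections on the bounded Borel functions. Put
$$P_r=\prod_{X\in r}(1-A_X)\prod_{X\notin r}A_X.$$
Then $\sum_rP_r$ is the identity, and $P_rf$ has scope $r$. If $f$ has scope $t$, then $P_rf=0$ unless $r\subseteq t$. Hence the linear functional $\Phi(f)=\sum_{r\text{ a face}}\Phi_r(P_rf)$ agrees with $\Phi_t$ on functions with scope $t$, for every face $t$.

Using $t=e$, we find that $\Phi(\langle y_e\rangle)$ is $\lambda$ if $e=\{X_0\}$, and $0$ otherwise. Therefore
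$$\lambda=\Phi(\tau)=\sum_h\Phi_h(f_h).$$
As $\lambda$ ranges over $[0,1)$, the right side takes only finitely many values. This is a contradiction. ∎

## 5 CHORDAL GRAPHS, TREEWIDTH, AND CYCLES

A *tree decomposition* of $\Gamma$ is a tree whose nodes $i$ carry sets $b_i\subseteq\mathcal X$, called bags. Every vertex and every edge must lie in a bag, and the bags containing a given vertex must form a subtree. The *treewidth* $\operatorname{tw}(\Gamma)$ is the least possible size of a largest bag, minus one.

A *bramble* is a family of connected sets, any two of which intersect or are joined by an edge. Seymour and Thomas [1993] prove that $\Gamma$ has a bramble such that every set of at most $\operatorname{tw}(\Gamma)$ vertices is disjoint from one of its members.

**Lemma 5.1** Suppose $\mathcal H$ is a cover.

(i). If $\Gamma$ has a tree decomposition whose bags are faces, then there are counting numbers of total $1$.

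(ii). If $\Gamma$ has a bramble such that every face is disjoint from one of its members, then there is an integer linear haven of total $1$.

*Proof.* (i). Count each bag with weight $1$, and the set $b_i\cap b_j$ of each tree edge with weight $-1$. The total is $1$. If $d\in C(b_i)$, the bags that meet $d$ lie in one branch at $i$, say the branch through its neighbor $j$. Then $d\in C(b_i\cap b_j)$. Conversely, if $d\in C(b_i\cap b_j)$, the bags that meet $d$ lie on one side of the tree edge, say that of $j$. Then $d\in C(b_i)$. These correspondences are inverse to each other, so the weights cancel for each $d$.

(ii). Let $w(d)=1$ if $d$ contains a member of the bramble, and $w(d)=0$ otherwise. For each face $t$, exactly one component of $\Gamma-t$ contains a member. ∎

**Theorem 5.1** (*Clique Factorization*) Every positive Markov valuation in every VBS factors over the cliques of $\Gamma$ iff $\Gamma$ is chordal. For every other graph, there is a counterexample in a VBS of strictly positive distributions on binary variables.

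*Proof.* A chordal graph has a tree decomposition into cliques, so Lemma 5.1(i) and Theorem 3.1 apply. Otherwise, let $c$ be the vertex set of a chordless cycle of length at least four. A complete set $t$ meets $c$ in at most two vertices, and these are consecutive. The sets $c-t$ are connected and contain at least half of $c$, so they form a bramble. Apply Lemma 5.1(ii) and Theorem 4.1 with $m=2$ and $k=1$. ∎

On the four-cycle, for example, we get a positive valuation that factors over $\{123,134\}$ and over $\{124,234\}$, but not over $\{12,23,34,14\}$. Thus Shenoy's intersection theorem cannot be extended to say that any two factorizations have a common refinement.

**Theorem 5.2** (*Size of Factors*) In every VBS, every positive Markov valuation is a combination of valuations with at most $\operatorname{tw}(\Gamma)+1$ variables each. For every graph, this bound is attained in a VBS of strictly positive distributions on binary variables. For every connected graph, it is also attained in a VBS closed under real powers.

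*Proof.* The upper bound follows from Lemma 5.1(i) and Theorem 3.1. Suppose all members of a cover have at most $\operatorname{tw}(\Gamma)$ variables. The theorem of Seymour and Thomas and Lemma 5.1(ii) give an integer linear haven of total $1$. Its reduction modulo $2$ excludes a factorization in Theorem 4.1. It also shows that $*$ has infinite order in $G$, which excludes a factorization in Theorem 4.2. ∎

Tree decompositions therefore give the best factor size. They do not, however, account for all guaranteed factorizations. For cycles the exact condition is homological.

**Theorem 5.3** (*Cycles*) Suppose $\Gamma$ is the cycle on $1,\dots,n$, and all its edges are faces of $\mathcal H$. Put $z=[1,2]+\dots+[n-1,n]-[1,n]$. The statements of Theorem 3.1 hold iff $kz$ is the boundary of an integer $2$-chain in the simplicial complex of faces.

*Proof.* Suppose $w$ is a linear haven of total $g$. For a two-element face $\{i,j\}$, let $u(i,j)$ be the value of $w$ on the arc strictly between $i$ and $j$ in the positive direction. Let it be $0$ if this arc is empty. For a face $i_1<\dots<i_q$ with $q\ge2$, equation (2) reads
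$$u(i_1,i_2)+\dots+u(i_{q-1},i_q)+u(i_q,i_1)=g.\tag{8}$$
The cases $q=2,3$ show that $\alpha[i,j]=u(i,j)$, for $i<j$, is a cocycle with $\alpha(z)=-g$. If $kz$ is a boundary, then $kg=0$.

If $kz$ is not a boundary, its class in the finitely generated group of $1$-chains modulo boundaries is nonzero. So there is a cocycle $\alpha$ modulo a prime power with $k\alpha(z)\ne0$. Subtracting a coboundary, we may assume $\alpha[i,i+1]=0$ for $i<n$. Put $g=\alpha[1,n]=-\alpha(z)$.

For each face $\{i,j\}$ with $i<j$, put $u(i,j)=\alpha[i,j]$ and $u(j,i)=g-\alpha[i,j]$. These values vanish on empty arcs and satisfy (8). Use them to define $w$ on the corresponding nonempty arcs. Let $w=g$ on connected sets with at least $n-1$ vertices, and $w=0$ on all remaining ones. This is a linear haven with $kg\ne0$. ∎

**Example 5.1** Let $\Gamma$ be the hexagon, and let
$$\mathcal H=\{125,\ 236,\ 134,\ 245,\ 356,\ 146,\ 135,\ 246\}.$$
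Every tree decomposition has a bag containing some vertex and all its neighbors. No face here contains three consecutive vertices, so Lemma 5.1(i) does not apply. Nevertheless, writing marginals as subscripts and using multiplicative notation, every positive Markov valuation satisfies
$$\tau=\frac{\tau_{125}\,\tau_{236}\,\tau_{134}\,\tau_{245}\,\tau_{356}\,\tau_{146}}{\tau_{14}\,\tau_{25}\,\tau_{36}\,\tau_{135}\,\tau_{246}}.$$
Indeed, the families $C(t)$ for the numerator list every singleton and every edge of the hexagon once, and so do those for the denominator. The total is $6-5=1$. The eight triangles form a punctured torus bounded by the hexagon.

**Example 5.2** For the same graph, let
$$\mathcal H=\{123,\ 125,\ 134,\ 146,\ 156,\ 236,\ 245,\ 246,\ 345,\ 356\}.$$
This is the six-vertex projective plane, whose first homology group is $\mathbb Z/2$. The indicator of the pairs $24,26,35,36,45$ is a cocycle modulo $2$ with value $1$ on $z$. So for a positive Markov valuation $\tau$, the combination $\tau\oplus\tau$ always factors over $\mathcal H$, although $\tau$ need not.

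It is NP-complete to decide whether a graph has a tree decomposition whose bags are faces of a given cover [Gottlob, Miklós and Schwentick 2009]. The exact condition is easier to test, even though there may be exponentially many faces.

**Theorem 5.4** (*Testing*) Given $\Gamma$, $k$, and a list of the members of $\mathcal H$, the statements of Theorem 3.1 can be decided in polynomial time.

*Proof.* Let $G'$ be the abelian group with generators $*$ and $[h,d]$, for $h\in\mathcal H$ and $d\in C(h)$. Its relations are
$$*=\sum_{d\in C(h)}[h,d],\qquad \sum_{d\in C(h),\,d\subseteq c}[h,d]=\sum_{d\in C(h'),\,d\subseteq c}[h',d],$$
for all $h,h'\in\mathcal H$ and $c\in C(h\cap h')$. By Lemma 3.1, a linear haven of total $g$ defines a homomorphism from $G'$ with $[h,d]\mapsto w(d)$ and $*\mapsto g$.

Conversely, let $\varphi$ be a homomorphism from $G'$. If $c\in C(t)$ for some $t\subseteq h\in\mathcal H$, put
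$$w(c)=\sum_{d\in C(h),\,d\subseteq c}\varphi[h,d].$$
Put $w=0$ on the other connected sets. Any two admissible choices $h,h'$ contain all outside neighbors of $c$. Each member of $C(h\cap h')$ is therefore inside $c$ or disjoint from it, and the relations show that $w(c)$ is well defined. Each member of $C(h)$ lies in exactly one member of $C(t)$, so $w$ is a linear haven of total $\varphi(*)$.

Statement (iii) of Theorem 3.1 thus holds iff $k*=0$ in $G'$. This asks for an integer solution of a linear system of polynomial size, which can be decided in polynomial time [Kannan and Bachem 1979]. ∎

## 6 CONCLUSION

We have described all factorizations that the VBS axioms guarantee for a positive valuation that is Markov with respect to an undirected graph. Each can be realized by combining and removing marginals. Some go beyond tree decompositions, but none reduces the largest factor below the treewidth plus one.

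These results concern what the axioms imply. A particular calculus, such as the full calculus of positive probabilities, can do better. The usual proof of the Hammersley–Clifford theorem fixes a reference state for each variable, an operation that the VBS framework does not have. Theorems 4.1 and 4.2 show that combination, marginalization and removal cannot take its place, even when real powers are added.
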